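\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The price of a certificate]{The price of a certificate: the exact recovery threshold for semidefinite relaxations of $k$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to logarithmic factors, the cluster separation at which the \emph{best} polynomial-size semidefinite relaxation of $k$-means needs no rounding. There are $k$ clusters of $n$ points in $\RR^m$, with $k$, $n$ and $m$ polynomially related. Each cluster is a standard Gaussian or is uniform on a ball of radius $\sqrt m$. The threshold is
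\[
\Delta_*^2=\inf_{s=1,2,\dots}\max\bigl\{k^{1/s},\ \sqrt m\,(k/n)^{1/(2s)}\bigr\}.
\]
When the centers are farther apart than $\Delta_*$, an explicit SDP of polynomial size has the planted partition as its unique solution. When they are all closer than $\Delta_*$, every polynomial-size linear or semidefinite relaxation whose feasible set does not depend on the sample fails. A polynomial factor below $\Delta_*$, even size $\exp(m^c)$ is not enough. The lower bound is unconditional. As a consequence, for these relaxations certifying a clustering is harder than finding it: on some Gaussian mixtures the $k$-means optimum can be computed in polynomial time, but no relaxation of size $\exp(m^c)$ is integral.
\end{abstract}

\maketitle

\section{Introduction}

A convex relaxation whose optimum happens to be integral does two jobs at once. It solves the discrete problem, and its dual proves that it has done so. Awasthi, Bandeira, Charikar, Krishnaswamy, Villar and Ward \cite{ABC} made this certificate a principal reason to study relaxations of clustering problems. They proposed to rank the relaxations of one objective by the range of inputs on which they are integral. For $k$-means they compared a linear program with the semidefinite program of Peng and Wei \cite{PW}, and the semidefinite program won.

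This comparison has a natural end point. \emph{At what separation is the best relaxation of polynomial size integral, and does it keep up with algorithms that give no certificate?} We answer both questions for two models that \cite{ABC} left for future work: overlapping balls and mixtures of Gaussians.

\subsection{Geometric clustering and its relaxations}
Let $x_1,\dots,x_N\in\RR^m$, with $N=kn$, and put $D_{ij}=\|x_i-x_j\|^2$. A partition of $[N]$ into $k$ nonempty sets $B_1,\dots,B_k$ has the \emph{partition matrix} $X=\sum_a 1_{B_a}1_{B_a}^T/|B_a|$, and its $k$-means cost is $\frac12\ip DX$. It is \emph{balanced} if all parts have $n$ points.

\begin{definition}[Relaxation]\label{def:relax}
A relaxation of size $R$ is a set
\[
\cK=\{\pi(Z): Z\in\mathcal A,\ Z\succeq0\}
\]
that contains all balanced partition matrices, where $\mathcal A$ is an affine space of symmetric $R\times R$ matrices and $\pi$ is an affine map. The relaxed problem is to minimize $\ip DX$ over $X\in\cK$.
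\end{definition}

A linear program with $R$ inequalities has size $R$. The definition covers the $k$-means LP and SDP of \cite{ABC}, the relaxations of \cite{DRK,LLLSW}, and their lift-and-project strengthenings. The set $\cK$ is fixed before the sample is drawn.

\begin{definition}[Model]
Fix a balanced partition $A_1,\dots,A_k$, with matrix $X^*$, and centers $c_1,\dots,c_k\in\RR^m$. For $i\in A_a$ let $x_i=c_a+h_i$. The $h_i$ are independent, and are either all $\mathcal N(0,I_m)$ or all uniform on the ball of radius $\sqrt m$ about $0$. Let $\Delta$ and $\bar\Delta$ be the smallest and the largest distance between two centers.
\end{definition}

Throughout, $B\ge1$ is fixed and
\[
m^{1/B}\le k,n\le m^B .
\]
``With high probability'' means with probability $1-o(1)$ as $m\to\infty$, uniformly in everything except $B$. The letters $c,C$ denote positive constants depending only on $B$, and $K$ denotes a factor $(\log m)^C$. All three may change from line to line.

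\subsection{Prior work}
Most exact recovery results for $k$-means treat one relaxation at a time. For disjoint balls, the analysis of the Peng--Wei SDP in \cite{ABC} was sharpened in \cite{IMPV,LLLSW}, and a stronger LP was studied in \cite{DRK}. For Gaussian mixtures, Royer \cite{Royer} and Giraud and Verzelen \cite{GV} show that the Peng--Wei SDP recovers the clusters once
\begin{equation}\label{eq:PW}
\Delta^2\ge K\bigl(k+\sqrt{mk/n}\bigr).
\end{equation}
Chen and Yang \cite{CY} show that it is information-theoretically optimal when $k$ grows slowly. For large $k$, however, the $k$-means optimum is already the planted partition at $\Delta^2\ge K(1+\sqrt{m/n})$ \cite{EGV}. To our knowledge, it was not known how much of the gap between these two bounds a polynomial-size relaxation can close.

Two other lines of work supply tools. Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT} give sum-of-squares bounds on sparse singular values of Gaussian matrices. Up to a factor $m^{\varepsilon}$, their bound corresponds to the term $s=2$ of our threshold. Size lower bounds for general SDP relaxations begin with Lee, Raghavendra and Steurer \cite{LRS}, and exponential bounds were obtained recently \cite{KL,BI}. In particular, \cite[Theorem 3.4]{BI} shows that, after noise, a positive semidefinite function on the cube is close to a positive semidefinite polynomial of low degree. We use a Gaussian version of that principle. We prove it for completeness and claim no novelty for it.

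\subsection{Our contribution}
For integers $s\ge1$ define
\[
\Delta_s^2=\max\bigl\{k^{1/s},\ \sqrt m\,(k/n)^{1/(2s)}\bigr\},\qquad \Delta_*=\inf_{s\ge1}\Delta_s .
\]

\begin{theorem}\label{thm:upper}
There is an explicit relaxation of size $N^{C}$, depending only on $N$, $k$ and $B$ and containing all partition matrices, with the following property. If $\Delta\ge(\log m)^C\Delta_*$, then with high probability $X^*$ is its unique optimal solution.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is $c>0$ such that the following holds for every relaxation of size $R\le\exp(m^c)$. If $\bar\Delta\le\Delta_*/\log^7(Rm)$, then with high probability $X^*$ is not an optimal solution.
\end{theorem}

The relaxation in Theorem \ref{thm:upper} does not use the cluster sizes. The one in Theorem \ref{thm:lower} may be tailored to the sizes and even to the centers. The theorems match whenever $\bar\Delta\le K\Delta$, as for a regular simplex or for random centers on a sphere. So $\Delta_*$ is the threshold for each such configuration, and also for the worst configuration with a given separation. For balls of unit radius, as in \cite{ABC}, the threshold is $\Delta_*/\sqrt m$.

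\begin{remark}
The second term of $\Delta_s^2$ is the larger one exactly when $m^s\ge N$. If $n\le k$, then $\Delta_*^2=\sqrt m$. If $n>k$ and $m^{s}\le N<m^{s+1}$, then
\[
\Delta_*^2=\min\bigl\{k^{1/s},\ \sqrt m\,(k/n)^{1/(2s+2)}\bigr\},
\]
where the first term is omitted for $s=0$. As the sample grows, the threshold therefore descends a staircase with flat steps among the values $k,k^{1/2},k^{1/3},\dots$. For $k=m$ and $N=m^b$ with an integer $b\ge2$, it is $\Delta_*^2=m^{1/b}$, whereas \eqref{eq:PW} asks for $\Delta^2\ge Km$.
\end{remark}

\begin{remark}
Condition \eqref{eq:PW} reads $\Delta\ge K\Delta_1$, and $\Delta_*=\Delta_1$ when $k^2\le N\le m^2/k^2$. In that range no polynomial-size relaxation improves on the Peng--Wei threshold by more than logarithmic factors.
\end{remark}

Our last result answers the second question.

\begin{theorem}\label{thm:gap}
Let $b$ be a sufficiently large fixed integer, $k=m$ and $N=m^b$. Take Gaussian clusters whose centers form a regular simplex of side $\Delta\in[\log m,\ m^{1/(3b)}]$. Each of the following holds with high probability.
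\begin{enumerate}
\item[(i)] The planted partition is the unique $k$-means optimum.
\item[(ii)] A polynomial-time algorithm finds it.
\item[(iii)] Any given relaxation of size at most $\exp(m^{c})$, $c=c(b)>0$, has no optimal solution that is a partition matrix.
\end{enumerate}
\end{theorem}

\subsection{Why this threshold?}
Here is an informal explanation. Dissolving one planted cluster costs about $n\Delta^2$ and frees a center. If some $n$ noise vectors had a mean of length $\lambda\gg\Delta$, that center would be better spent on them. A certificate must therefore rule out such a \emph{phantom cluster}.

A phantom cluster holds a fraction $1/k$ of the points, so it adds $\lambda^{2s}/k$ to the $2s$-th moment of the noise in its direction. It can escape notice at order $2s$ in two ways. If $\lambda^{2s}\ll k$, the other points can compensate for it exactly. If $\lambda^{2s}/k\ll m^{s/2}/\sqrt N$, it is lost in the fluctuations of the empirical moment tensor. These two conditions are the two terms of $\Delta_s$. The phantom is hidden at every order exactly when $\lambda\ll\Delta_*$.

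\subsection{Comparison with learning mixtures}
Sum-of-squares algorithms learn Gaussian mixtures at separation $k^{\varepsilon}$ \cite{HL,KSS}, and the algorithm of Liu and Li \cite{LL} works at polylogarithmic separation. These methods estimate the model and do not certify a $k$-means optimum. Likewise, the low-degree lower bounds of \cite{EGV,CV} concern the recovery of labels. In Theorem \ref{thm:lower} the labels and the centers may be known. The difficulty is to prove that no better clustering exists.

\section{Integrality for a lifted $k$-means SDP}\label{sec:upper}

We will use the bounds
\begin{equation}\label{eq:range}
\max\bigl\{m^{1/(4B^2)},\ \sqrt{m/n}\,\sqrt{\min(k,n)}\bigr\}\le\Delta_*^2\le\sqrt m .
\end{equation}
For the first lower bound, use the first term of $\Delta_s^2$ when $s\le2B$ and the second otherwise. The other lower bound follows from the second term, and the upper bound from $s\to\infty$.

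Our relaxation describes the moments of one cluster of unknown size. Let $\Omega_\ell$ be the set of $w\in\{0,1\}^N$ with $\sum_iw_i=\ell$.

\begin{definition}[Lifted SDP]
The set $\cK_r$ consists of the matrices
\[
X=\sum_{\ell=1}^N\cL_\ell[ww^T]\quad\text{with}\quad X1=1,\quad \tr X=k .
\]
Here $\cL_\ell$ is a linear functional on the polynomial functions on $\Omega_\ell$ of degree at most $2r$, and $\cL_\ell[p^2]\ge0$ whenever $\deg p\le r$.
\end{definition}

A partition $B_1,\dots,B_k$ is represented by $\cL_\ell[p]=\ell^{-1}\sum_{a:|B_a|=\ell}p(1_{B_a})$. Thus $\cK_r$ is a relaxation of size at most $N(N+1)^r$. For $r\ge2$ its elements are positive semidefinite and entrywise nonnegative, so it strengthens the Peng--Wei SDP.

For polynomials in $w$, and possibly in further real variables, write $p\preceq p'$ if $p'-p$ agrees, for $w\in\Omega_\ell$, with a sum of squares of polynomials of degree at most $C$. Such inequalities can be added and multiplied by sums of squares. Polynomials can be substituted for the further variables. Note that $0\preceq w_i\preceq1$.

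Let $H$ have rows $h_i$, and define
\[
W=HH^T-mI,\quad P=I-X^*,\quad u=Pw,\quad n_a=\sum_{i\in A_a}w_i,\quad q=\|u\|^2=\sum_a n_a\Bigl(1-\frac{n_a}n\Bigr).
\]
We have $0\preceq q\preceq\ell$. We write $|\cdot|_\infty$ and $|\cdot|_1$ for entrywise norms. The following deterministic criterion splits the noise as in \cite{Royer,GV}. Condition (iii) replaces the spectral bound used there.

\begin{lemma}\label{lem:det}
Let $r\ge3$ and $\Delta>0$. Suppose that
\begin{enumerate}
\item[(i)] $|\ip{h_i}{c_a-c_b}|\le\frac18\|c_a-c_b\|^2$ for all $i,a,b$;
\item[(ii)] $|WX^*|_\infty\le\Delta^2/50$;
\item[(iii)] on each $\Omega_\ell$, the function $\frac{\Delta^2}{50}(n+\ell)q-u^TWu$ is a sum of squares of polynomials of degree at most $r$.
\end{enumerate}
Then $X^*$ is the unique minimizer of $\ip DX$ over $\cK_r$.
\end{lemma}

\begin{proof}
Take $X\in\cK_r$ and put $E=X-X^*$. Let $a(i)$ be the cluster of $i$, and let $\delta=\sum_{a(i)\ne a(j)}X_{ij}$. Since $E1=0$ and $\tr E=0$,
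\[
\tfrac12\ip DE=\sum_{i,j}X_{ij}\Bigl(\tfrac12\|c_{a(i)}-c_{a(j)}\|^2+2\ip{h_i}{c_{a(i)}-c_{a(j)}}\Bigr)-\ip WE\ \ge\ \tfrac14\Delta^2\delta-\ip WE .
\]
As $X^*$ is an orthogonal projection,
\[
\ip WE=\ip W{PXP}+\ip{WX^*}{2EX^*-X^*EX^*}.
\]
From $X\ge0$ and $X1=1$ we get $|X^*EX^*|_1\le|EX^*|_1=2\delta$. So the second term is at most $6\Delta^2\delta/50$.

The first term is $\sum_\ell\cL_\ell[u^TWu]$. We have
\[
\sum_\ell\cL_\ell[nq]=n\tr(PX)=\delta,\qquad \sum_\ell\cL_\ell\Bigl[\sum_{a\ne b}n_an_b\Bigr]=\delta .
\]
On $\Omega_\ell$,
\[
\sum_{a\ne b}n_an_b+nq-\ell q=\frac1n\sum_{a\ne b}n_a^2n_b+\frac1n\sum_an_a(n-n_a)^2,
\]
which is a sum of squares of polynomials of degree at most $3$. Hence $\sum_\ell\cL_\ell[(n+\ell)q]\le3\delta$, and (iii) bounds the first term by $3\Delta^2\delta/50$.

Altogether $\frac12\ip DE\ge(\frac14-\frac9{50})\Delta^2\delta$, which is positive unless $\delta=0$. If $\delta=0$, then $XX^*=X^*$ and $\tr(PX)=0$. The latter gives $XP=0$, so $X=X^*$.
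\end{proof}

To treat both models together, write $h_i=\beta_ig_i$, where the $g_i$ are the rows of a standard Gaussian matrix $G$. For Gaussian clusters $\beta_i=1$. For balls $\beta_i=\varrho_i/\|g_i\|$, with radii $\varrho_i$ independent of $G$. With high probability $\max_i|\beta_i-1|\le C\sqrt{(\log m)/m}$ and
\begin{equation}\label{eq:standard}
\begin{gathered}
|\ip{h_i}{c_a-c_b}|\le C\sqrt{\log m}\,\|c_a-c_b\|,\qquad |W|_\infty\le C\sqrt{m\log m},\\
\|W\|\le K(N+\sqrt{Nm}),\qquad |WX^*|_\infty\le C\sqrt{m/n}\,\log m .
\end{gathered}
\end{equation}
The first three are standard for Gaussians. They pass to balls because $W=\beta(GG^T-mI)\beta+m(\beta^2-I)$, with $\beta$ the diagonal matrix of the $\beta_i$. For the fourth, given $h_i$ the entries $W_{ij}$, $j\neq i$, are independent and symmetric. Apply Hoeffding's inequality conditionally on their absolute values.

The main step is the next lemma. Its right side vanishes at the planted clusters, which is why it gives exact recovery and not just an approximation.

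\begin{lemma}\label{lem:noise}
With high probability, $u^TWu\preceq K\Delta_*^2(n+\ell)q$ on every $\Omega_\ell$.
\end{lemma}

\begin{proof}
For $i\in A_a$ put $\omega_i=w_i(1-n_a/n)+(1-w_i)n_a/n$, a polynomial that agrees with $|u_i|$. Since $\omega_i+u_i=2w_i(1-n_a/n)$ and $\omega_i-u_i=2(1-w_i)n_a/n$, and $1-\omega_i$ is a similar sum of products,
\begin{equation}\label{eq:omega}
\pm u_i\preceq\omega_i,\qquad 0\preceq\omega_i\preceq1,\qquad\sum_i\omega_i=2q .
\end{equation}
If $n\le k$, then $\Delta_*^2=\sqrt m$. By \eqref{eq:omega}, $\pm u_iu_j\preceq\omega_i\omega_j$, so $u^TWu\preceq4|W|_\infty q^2\preceq K\sqrt m\,\ell q$.

Let $n>k$. Then $\Delta_s$ is nondecreasing over the $s$ with $m^s\ge N$. So the infimum is attained, and the smallest minimizer $s$ satisfies $m^{s-1}\le N$. If $s=1$, then $u^TWu\preceq\|W\|q\preceq Kn\Delta_1^2q$. The case $s\ge2$ is proved in Appendix \ref{app:sos}.
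\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $\cK_r$ with $r$ a large enough constant. Conditions (i) and (ii) of Lemma \ref{lem:det} follow from \eqref{eq:range} and \eqref{eq:standard}. Condition (iii) follows from Lemma \ref{lem:noise}.
\end{proof}

\section{An integrality gap for every small relaxation}\label{sec:lower}

We construct a fictitious noise distribution that contains a phantom cluster but looks Gaussian to polynomials of low degree. This is quiet planting in the sense of \cite{BKW}, with the moment-matching device of \cite{DKS}. A general relaxation encodes each partition in an arbitrary way, so the usual bound on the low-degree likelihood ratio does not suffice for our argument. We need a bound that is conditional on the membership of the phantom.

Let $\gamma$ be the standard Gaussian measure. Norms $\|\cdot\|_p$ refer to $\gamma$, with the Euclidean or Frobenius norm on values. The following general tool is proved in Appendix \ref{app:tool}.

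\begin{proposition}\label{prop:tool}
Fix $d_0$, and let $L$ be an integer that is large in terms of $d_0$. Put $\tau=640L^3$ and $\rho=1/\tau$, and let $0<\varepsilon\le1$. Let $(w,G')$ be a random pair with $w$ in a finite set, and put $G''=\rho G'+\sqrt{1-\rho^2}\,\tilde G$ with $\tilde G\sim\gamma$ independent. Let $F$ be a vector-valued polynomial of degree at most $d_0$ with $\|F\|_2\le e^{L/8}$, and let $e_w$ be vectors of norm at most $1$. Let $\cG$ be a measurable set. Suppose that
\begin{enumerate}
\item[(i)] $\EE\bigl(\EE[f(G')\mid w]\bigr)^2\le4\|f\|_2^2$ for every polynomial $f$ of degree at most $3\tau$;
\item[(ii)] $\EE\bigl(\ip{e_w}{F(G'')}+1\bigr)^2\le\varepsilon^2$;
\item[(iii)] there are measurable maps $\tilde F$ and $Y$ on $\cG$, with $\|\tilde F-F\|\le\varepsilon$ pointwise, such that
\[
\ip{e_w}{\tilde F(G)}=\tr(Z_wY(G))\qquad\text{for all $w$ and all }G\in\cG,
\]
where $Z_w$ and $Y(G)$ are positive semidefinite of size $R\le e^{L/8}$.
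\end{enumerate}
Then $\gamma(\cG)\le17(\varepsilon+\rho)^2$.
\end{proposition}

Assume the hypotheses of Theorem \ref{thm:lower}. Take $L=\lceil C_1\log(Rm)\rceil$ with $C_1$ a large constant, take $\tau$ and $\rho$ as above, and put
\[
\lambda=\Delta_*/\sqrt\tau,\qquad\eta=2/k,\qquad\kappa=\rho\lambda/(1-\eta).
\]
For large $m$ we have $\tau\le m^{4c}$. If $c$ is small, \eqref{eq:range} then gives
\begin{equation}\label{eq:params}
\lambda\ge m^{1/(10B^2)},\qquad1\le\kappa\le m^{1/4},\qquad\bar\Delta\le\frac{\Delta_*}{\tau^2}\le\frac\kappa{\sqrt\tau},\qquad\frac{\sqrt m}{n\kappa^2}\le\frac{\tau^3}{\sqrt n}\le\frac1{\sqrt\tau}.
\end{equation}

\subsection{Hiding a phantom cluster}
Let $s\ge1$ be the least integer with $\lambda^{2s}>k/\log m$. By \eqref{eq:params}, $s\le C$. Since $\Delta_s^{2s}\ge\tau^s\lambda^{2s}>k$, the second term of $\Delta_s^2$ is the larger one. Together with \eqref{eq:range}, this gives
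\begin{equation}\label{eq:two}
\eta\lambda^{2s-2}\le\frac2{\log m},\qquad\lambda^2\le\frac{\sqrt m}\tau\min\bigl\{1,(k/n)^{1/(2s)}\bigr\}.
\end{equation}

Define two measures on $\RR$ by
\[
\nu_1=\mathcal N(\lambda,1),\qquad(1-\eta)\nu_0=\eta\,\mathcal N(-\lambda,1)+(1-2\eta)\,\mathcal N(0,1)+\chi(x)1_{[-1,1]}(x)\,dx .
\]
Here $\chi$ is the polynomial of degree at most $2s-2$ for which $\eta\nu_1+(1-\eta)\nu_0$ has standard Gaussian moments of orders $0,\dots,2s-2$. It exists and is unique because the Gram matrix of the monomials on $[-1,1]$ is invertible. It is even, so the moment of order $2s-1$ also matches. Its prescribed moments are $O(\eta\lambda^{2s-2})$, so $|\chi|\le C\eta\lambda^{2s-2}=o(1)$ on $[-1,1]$. Hence $\nu_0$ is a probability measure.

Let $w_1,\dots,w_N$ be independent Bernoulli$(\eta)$ variables, and let $v$ be an independent uniform unit vector. Given $(w,v)$, the rows of $G'$ are independent. Row $i$ has law $\nu_{w_i}$ along $v$, and is an independent standard Gaussian on $v^\perp$.

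\begin{lemma}\label{lem:quiet}
The pair $(w,G')$ satisfies condition (i) of Proposition \ref{prop:tool}.
\end{lemma}

\begin{proof}
Let $\phi_t=\He_t/\sqrt{t!}$ be the orthonormal Hermite polynomials. Put $\alpha_t(y)=\int\phi_t\,d\nu_y$ for $y\in\{0,1\}$, and $\bar\alpha_t=\EE\alpha_t(w_1)$. The mean of $\phi_t$ under $\mathcal N(\pm\lambda,1)$ is $(\pm\lambda)^t/\sqrt{t!}$. By Cauchy--Schwarz, $\chi$ contributes at most $C\eta\lambda^{2s-2}$ to any coefficient. Thus
\[
|\alpha_t|\le C\lambda^t,\qquad\bar\alpha_t=0\quad(1\le t<2s),\qquad|\bar\alpha_t|\le C\eta\lambda^t\quad(t\ge2s).
\]
Put $z=\sqrt{3\tau/m}$. By \eqref{eq:two},
\begin{equation}\label{eq:sums}
\sum_{t\ge1}z^t\,\EE\alpha_t(w_1)^2\le Cz\lambda^2\le\frac12,\qquad\sum_{t\ge1}z^t\bar\alpha_t^2\le C\eta^2(z\lambda^2)^{2s}\le\frac1{2N}.
\end{equation}
Consider the operator $\mathcal M=\sum_{t\ge0}z^t\alpha_t\otimes\alpha_t$ on $L^2(\mathrm{Bernoulli}(\eta))$. If $f=f_0+f_1$, with $f_0$ constant and $f_1$ centered, then \eqref{eq:sums} gives
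\[
\ip f{\mathcal Mf}=f_0^2+\sum_{t\ge1}z^t\bigl(f_0\bar\alpha_t+\ip{f_1}{\alpha_t}\bigr)^2\le(1+1/N)f_0^2+\|f_1\|^2 .
\]
So $\|\mathcal M\|\le1+1/N$.

Let $\mathcal T$ map a polynomial $f$ of degree at most $3\tau$ to $\EE[f(G')\mid w]$. Given $(w,v)$, the density of $G'$ with respect to $\gamma$ is $\prod_i\sum_t\alpha_t(w_i)\phi_t(\ip{g_i}v)$. Also $\EE\,\phi_t(\ip gv)\phi_{t'}(\ip g{v'})=1_{t=t'}\ip v{v'}^t$. Therefore
\[
\mathcal T\mathcal T^*=\sum_{t_1+\dots+t_N\le3\tau}\EE\ip v{v'}^{t_1+\dots+t_N}\ \bigotimes_{i=1}^N(\alpha_{t_i}\otimes\alpha_{t_i}),
\]
where $v'$ is an independent copy of $v$. Each tensor product is positive semidefinite, and $0\le\EE\ip v{v'}^j\le(j/m)^{j/2}\le z^j$ for $j\le3\tau$. Hence $\|\mathcal T\|^2\le\|\mathcal M^{\otimes N}\|\le e<4$.
\end{proof}

\subsection{The phantom gives a cheaper partition}
Put $\zeta=m^{-1/(2B)}$. Call $w$ \emph{typical} if $n\le\sum_iw_i\le3n$ and $n_a\le\zeta n$ for all $a$. By binomial tail bounds, $w$ is typical with probability at least $1-1/m$.

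For typical $w$, fix a set $B_1$ of $n$ indices in its support. For $a\ge2$, form $B_a$ from $A_a\setminus B_1$ by filling the vacancies with points of $A_1\setminus B_1$. This gives a balanced partition, with matrix $X_w$. For other $w$ put $X_w=X^*$. Let $E_w=X^*-X_w$.

The matrix $E_w$ has zero diagonal, zero row sums, entries in $\{0,\pm1/n\}$, and absolute row sums at most $2$. At most $2n$ points change label. For typical $w$, each $A_a$, and each $B_a$ with $a\ge2$, meets the support of $w$ in at most $2\zeta n$ points. So for typical $w$,
\begin{equation}\label{eq:E}
|E_w|_1\le8n,\qquad\|E_w\|_F^2\le8,\qquad w^TE_ww=-n+O(\zeta n).
\end{equation}
Translate the centers so that $\|c_a\|\le\bar\Delta$ for all $a$.

\begin{lemma}\label{lem:cheap}
Suppose that, given $(w,v)$, the vectors $y_1,\dots,y_N$ are independent. Suppose that $y_i$ has mean $\kappa(w_i-\eta)v+O(\kappa/\sqrt\tau)$ and covariance $\Sigma_i\preceq C(I+\kappa^2vv^T)$. Then
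\[
\EE\Bigl(\frac1{n\kappa^2}\sum_{i,j}(E_w)_{ij}\ip{y_i}{y_j}+1\Bigr)^2\le\frac C\tau .
\]
\end{lemma}

\begin{proof}
Atypical $w$ contribute at most $1/m$. Fix $v$ and a typical $w$. Since $E_w1=0$, we may add $\kappa\eta v$ to every $y_i$. Then $y_i=\mu_i+y_i^\circ$, with $\mu_i=\kappa w_iv+O(\kappa/\sqrt\tau)$ and $y_i^\circ$ centered. By \eqref{eq:E},
\[
\sum_{i,j}(E_w)_{ij}\ip{\mu_i}{\mu_j}=-n\kappa^2\bigl(1+O(\zeta+\tau^{-1/2})\bigr).
\]
The term linear in $y^\circ$ has mean zero and variance at most $C\kappa^4\sum_i(\sum_j|(E_w)_{ij}|)^2\le C\kappa^4n$. The quadratic term has mean zero, since the diagonal of $E_w$ vanishes. Its variance is $2\sum_{i,j}(E_w)_{ij}^2\tr(\Sigma_i\Sigma_j)\le C(m+\kappa^4)$. Now use \eqref{eq:params}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For balls, first condition on the radii. With high probability they all satisfy $|\varrho_i/\sqrt m-1|\le m^{-1/2}$. In both models the data are now a function of $G$. Put
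\[
e_w=E_w/3,\qquad\tilde F(G)=\frac3{n\kappa^2}\bigl(\ip{x_i}{x_j}\bigr)_{i,j},
\]
so that $\ip{e_w}{\tilde F(G)}=\ip D{X_w-X^*}/(2n\kappa^2)$. Let $\cG$ be the set of $G$ for which $X^*$ is optimal over $\cK$.

We obtain the factorization in (iii) in the usual way \cite{GPT}. Write $X_w=\pi(Z_w)$ with $Z_w$ feasible. After restricting to a face of the semidefinite cone, we may assume that a positive definite feasible point exists. For $G\in\cG$, the affine function $Z\mapsto\ip D{\pi(Z)-X^*}/(2n\kappa^2)$ has minimum $0$ on the feasible set. By strong duality it equals $\tr(ZY(G))$ there, for some $Y(G)\succeq0$. The choice of $Y$ can be made semialgebraic, hence measurable.

\emph{Gaussian clusters.} Take $F=\tilde F$, which has degree $2$. Given $(w,v)$, row $g_i''$ of $G''$ has mean $\kappa(w_i-\eta)v$. Its covariance is the identity on $v^\perp$ and at most $C\kappa^2$ along $v$. So Lemma \ref{lem:cheap} applies to $y_i=c_{a(i)}+g_i''$.

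\emph{Balls.} Put $d_i=\|g_i\|^2/m-1$, so that $\beta_i=(\varrho_i/\sqrt m)(1+d_i)^{-1/2}$. Define $\hat\beta_i$ by replacing $(1+d_i)^{-1/2}$ with its Taylor polynomial of a large constant degree. Define $F$ like $\tilde F$, with $\hat\beta_i$ in place of $\beta_i$. Remove from $\cG$ the set where $\max_i|d_i|>m^{-1/3}$, which has measure $o(1)$. On what remains, $\|\tilde F-F\|\le1/m$.

At $G''$, given $(w,v)$, each fixed $L^p$ norm of $d_i$ is $O(m^{-1/2})$, because $\kappa^2\le\sqrt m$. The same therefore holds for $\hat\beta_i-1$. The law of $\hat\beta_ig_i''$ is invariant under the orthogonal maps that fix $v$. So its mean differs from that of $g_i''$ by $O(\kappa/\sqrt m)$, and its covariance is $O(1)$ on $v^\perp$ and $O(\kappa^2)$ along $v$. Thus Lemma \ref{lem:cheap} applies to $y_i=c_{a(i)}+\hat\beta_ig_i''$.

In both cases $\|F\|_2\le m^C\le e^{L/8}$, and (ii) and (iii) hold with $\varepsilon=C/\sqrt\tau$. Lemma \ref{lem:quiet} gives (i). Hence $\gamma(\cG)\le C/\tau=o(1)$.
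\end{proof}

\section{Where efficient algorithms succeed, all small relaxations can fail}\label{sec:gap}

We first check that the failure in Theorem \ref{thm:lower} is due to the relaxation and not to the $k$-means objective. The next statement is essentially known \cite{EGV}, and it follows quickly from Lemma \ref{lem:det}.

\begin{proposition}\label{prop:IT}
For Gaussian clusters with $\Delta^2\ge C(1+\sqrt{m/n})\log m$, the planted partition is the unique $k$-means optimum with high probability.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:det} with $r=N$. Conditions (i) and (ii) follow from \eqref{eq:standard}, and (iii) is now a pointwise inequality. By the Gaussian singular value bounds and a union bound, with high probability every $j\times j$ principal submatrix of $W$ has norm at most $C(\sqrt{mj}+j)\log m$, for all $j$.

If $u\ne0$, then $q\ge1/2$. Since $|u|_\infty\le1$ and $|u|_1=2q$, the vector $u$ is a convex combination of vectors in $\{0,\pm1\}^N$ with at most $\lceil2q\rceil\le4q$ nonzero entries. Expanding bilinearly,
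\[
u^TWu\le Cq(\sqrt{m\ell}+\ell)\log m\le C(1+\sqrt{m/n})(\log m)(n+\ell)q.\qedhere
\]
\end{proof}

By \eqref{eq:range}, this bound is smaller than $\Delta_*^2$ by a power of $m$. So for every $(k,n)$ in our range there is a polynomially wide window of separations in which $k$-means recovers Gaussian clusters and no polynomial-size relaxation is integral.

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Part (i) is Proposition \ref{prop:IT}. Since $\Delta_*=m^{1/(2b)}$, Theorem \ref{thm:lower} applies when $c$ is small. The relaxed optimum is then below the cost of $X^*$, and hence by (i) below the cost of every partition. This is (iii).

For (ii) we use the following case of \cite[Theorem 2.5]{LL}. Consider a uniform mixture of $m$ identity-covariance Gaussians in $\RR^m$ with separation at least $(2\log m)^{3/4}$. From $m^{b_1}$ independent samples, where $b_1$ is an absolute constant, a polynomial-time algorithm finds all the means to within $1/m$ with high probability.

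If $b>2b_1$, a random subsample of $m^{b_1}$ of our points is within $o(1)$ in total variation of such a sample. Run the algorithm on it, and assign each point to the nearest estimated center. For $i\in A_a$ and $a'\ne a$, \eqref{eq:standard} gives $\|x_i-c_{a'}\|^2-\|x_i-c_a\|^2\ge\frac34\Delta^2$. Using the estimates changes this difference by $O(m^{-1/2})$, so every point is assigned correctly.
\end{proof}

\section{Conclusions and future work}

Up to logarithmic factors, $\Delta_*$ is the separation at which polynomial-size relaxations of $k$-means begin to recover the clusters without rounding. In \cite{ABC}, relaxations were shown to succeed where Lloyd's method fails. Theorem \ref{thm:gap} shows that the certificate they provide also has a price, which can be a power of the number of clusters.

Several questions remain. Our lower bound does not cover constraints that are generated from the sample, and it would be interesting to know whether any polynomial-time algorithm certifies optimality well below $\Delta_*$. We have not optimized the logarithmic factors or the level $r$. When the distances between centers vary widely, the threshold of a given configuration should depend on how many clusters are close to one another. Finally, the same question can be asked for $k$-median.

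\appendix

\section{Proof of Lemma \ref{lem:noise} for $s\ge2$}\label{app:sos}

Here $n>k$, $\Delta_*=\Delta_s$ and $m^{s-1}\le N$, so $s\le2B+1$. Let $j\in\{0,1\}$ be such that $t=s+j$ is even. Since $n\Delta_*^{2s}=\max\{N,\sqrt{Nm^s}\}$, we have the first of the inequalities
\begin{equation}\label{eq:arith}
\sqrt{N(N+m^s)}\le2n\Delta_*^{2s},\qquad m(N+m^{t-1})\le2n^2\Delta_*^{2t}.
\end{equation}
For the second, $n\ge\sqrt N$ and $s\ge2$ give $mN\le n\sqrt{Nm^s}\le n^2\Delta_*^{2t}$. If $t=s$, then $m^t\le mN$. If $t=s+1$, then $s\ge3$ and
\[
n^2\Delta_*^{2t}\ge n^2m^{t/2}(k/n)=Nm^{t/2}\ge m^{s-1+t/2}\ge m^t .
\]

Nonnegative univariate polynomials and nonnegative binary forms are sums of squares. Suppose a nonnegative form $\Phi(x,y)$ is even in $y$. Averaging a representation over $\pm y$ gives $\Phi=\sigma_0(x,y^2)+y^2\sigma_1(x,y^2)$ with $\sigma_0,\sigma_1$ sums of squares. Hence
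\begin{equation}\label{eq:binary}
\Phi(p,\|v\|)\succeq0\qquad\text{for every polynomial $p$ of bounded degree.}
\end{equation}
Sums of squares of bounded degree form a finite-dimensional convex cone, so we may also take expectations of inequalities $\preceq$.

We use two standard inequalities \cite{Tropp}, for matrices of dimensions at most $m^C$. For independent positive semidefinite $T_i$,
\[
\EE\Bigl\|\sum T_i\Bigr\|\le2\Bigl\|\sum\EE T_i\Bigr\|+K\,\EE\max_i\|T_i\|.
\]
For independent $U_i$, symmetrization and the matrix Khintchine inequality give
\[
\EE\Bigl\|\sum(U_i-\EE U_i)\Bigr\|\le K\,\EE\max\Bigl\{\Bigl\|\sum U_iU_i^T\Bigr\|,\Bigl\|\sum U_i^TU_i\Bigr\|\Bigr\}^{1/2}.
\]

Let $v\in\RR^m$ be a vector of variables. Put $\xi_i=\ip{g_i}v$ and $\mathsf h_{p,i}=\|v\|^p\He_p(\xi_i/\|v\|)$. The latter is a polynomial in $v$.

\medskip\noindent\textbf{Step 1: decoupling.}
For $1\le p\le s$, write $g_i=(g_i^1+\dots+g_i^p)/\sqrt p$ with independent standard Gaussian vectors $g_i^l$. Then
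\begin{equation}\label{eq:decouple}
\mathsf h_{p,i}=p^{p/2}\,\EE\Bigl[\prod_{l=1}^p\ip{g_i^l}v\Bigm|G\Bigr].
\end{equation}
Indeed, for unit $v$ the product lies in the $p$-th Wiener chaos, and its inner product with $\He_p(\xi_i)$ is $p!\,p^{-p/2}$.

Let $\Psi_p$ have rows $g_i^1\otimes\dots\otimes g_i^p$. These are independent and isotropic, so the first matrix inequality gives $\EE\|\Psi_p\|^2\le K(N+m^p)$. A variance is an average of squares, so \eqref{eq:decouple} gives
\[
\sum_i\mathsf h_{p,i}^2\preceq p^p\,\EE\bigl[\|\Psi_p\|^2\bigm|G\bigr]\,\|v\|^{2p}.
\]
By \eqref{eq:binary}, $(\xi_i^2+\|v\|^2)^p\preceq C(\mathsf h_{p,i}^2+\|v\|^{2p})$. Markov's inequality now shows that, with high probability,
\begin{equation}\label{eq:moment}
\sum_i(\xi_i^2+\|v\|^2)^p\preceq K(N+m^p)\|v\|^{2p}\qquad(1\le p\le s).
\end{equation}

\medskip\noindent\textbf{Step 2: weighted Hermite sums.}
The bound \eqref{eq:moment} is too weak when $N<m^s$, because $v$ can align with a single $g_i$. We improve on it with the Cauchy--Schwarz and reshaping device used for random tensors in \cite{HSS}. We claim that with high probability, for variables $y\in\RR^N$ and every number $\vartheta>0$,
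\begin{equation}\label{eq:weighted}
\sum_iy_i\mathsf h_{s,i}\preceq\vartheta\|v\|^2+\frac K\vartheta\Bigl(n\Delta_*^{2s}\|y\|^2\|v\|^{2s-2}+m\sum_iy_i^2(\xi_i^2+\|v\|^2)^{s-1}\Bigr).
\end{equation}

Decouple with $p=s$. Let $\Psi$ have rows $\psi_i=g_i^2\otimes\dots\otimes g_i^s$. Put $V=v^{\otimes(s-1)}$ and $Q=\sum_iy_i\ip{\psi_i}Vg_i^1$. By \eqref{eq:decouple}, the left side of \eqref{eq:weighted} is
\[
s^{s/2}\,\EE[\ip vQ\mid G]\preceq\vartheta\|v\|^2+\frac C\vartheta\,\EE\bigl[\|Q\|^2\bigm|G\bigr].
\]
For $l\in[m]$ let $M_l=\operatorname{diag}(g^1_{1l},\dots,g^1_{Nl})\Psi$. Then
\[
Q_l^2=(y^TM_lV)^2=(y\otimes V)^T(M_l\otimes M_l^T)(V\otimes y).
\]
Let $U=\sum_l\bigl(M_l\otimes M_l^T-\EE[M_l\otimes M_l^T\mid\Psi]\bigr)$. Since $\|y\otimes V\|=\|V\otimes y\|$,
\begin{equation}\label{eq:Q}
\|Q\|^2\preceq\|U\|\,\|y\|^2\|v\|^{2s-2}+m\sum_iy_i^2\ip{\psi_i}V^2 .
\end{equation}
Given $\Psi$, the $M_l$ are independent. Also $\sum_lM_lM_l^T=\Psi_s\Psi_s^T$. So both variance terms in the second matrix inequality are at most $\|\Psi_s\|^2\max_l\|M_l\|^2$. By Cauchy--Schwarz and \eqref{eq:arith},
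\[
\EE\|U\|\le K\,\EE\Bigl[\|\Psi_s\|\,\|\Psi\|\max_{i,l}|g^1_{il}|\Bigr]\le K\sqrt{(N+m^s)(N+m^{s-1})}\le Kn\Delta_*^{2s}.
\]
By Markov's inequality, a bound of this form holds for $\EE[\|U\|\mid G]$ with high probability.

Given $G$, the vector $(\ip{g_i^l}v)_{l\le s}$ is Gaussian with mean $\xi_i1/\sqrt s$ and covariance $\|v\|^2(I-11^T/s)$. So $\EE[\ip{\psi_i}V^2\mid G]$ is a fixed form of degree $2s-2$ in $(\xi_i,\|v\|)$, even in $\|v\|$. By \eqref{eq:binary} it is $\preceq C(\xi_i^2+\|v\|^2)^{s-1}$. Taking the conditional expectation of \eqref{eq:Q} proves \eqref{eq:weighted}. From here on the argument is deterministic and applies to every $\ell$.

\medskip\noindent\textbf{Step 3: a bound for linear forms.}
Substitute $y_i=\omega_i\xi_i^j$ in \eqref{eq:weighted}, and use $\omega_i^2\preceq\omega_i\preceq1$. By \eqref{eq:moment} with $p=t-1$ and by \eqref{eq:arith},
\[
m\sum_iy_i^2(\xi_i^2+\|v\|^2)^{s-1}\preceq Kn^2\Delta_*^{2t}\|v\|^{2t-2}.
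\]
By \eqref{eq:binary}, $\xi_i^j\mathsf h_{s,i}\succeq\frac12\xi_i^t-C\|v\|^t$. Let $\lambda$ be $\Delta_*$ times a large enough power of $\log m$, and take $\vartheta=n\lambda^t$. We obtain
\[
\sum_i\omega_i\bigl(\tfrac12\xi_i^t-C\|v\|^t\bigr)\preceq n\lambda^t\bigl(\|v\|^2+\|v\|^{2t-2}\bigr)+\tfrac14\sum_i\omega_i\,\lambda^{2s-t}\|v\|^{2s-2}\xi_i^{2j}.
\]
The factor of $\omega_i$ in the last sum is $\lambda^t\|v\|^{2t-2}$ if $j=0$. If $j=1$, it is $(\lambda\|v\|^2)^{t-2}\xi_i^2\preceq\xi_i^t+(\lambda\|v\|^2)^t$. In both cases it is $\preceq\xi_i^t+\lambda^t(1+\|v\|^2)^t$. Rearranging and using $\sum_i\omega_i=2q$,
\[
\sum_i\omega_i\xi_i^t\preceq C\lambda^t(q+n\|v\|^2)(1+\|v\|^2)^t .
\]
We have $\pm\xi_i\preceq\lambda+\xi_i^t/\lambda^{t-1}$ and $\pm\beta_iu_i\preceq2\omega_i$. Hence $\beta_iu_i\xi_i\preceq2\omega_i(\lambda+\xi_i^t/\lambda^{t-1})$. Summing over $i$ gives, with $b=H^Tu$ and $\Lambda=C\lambda$,
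\begin{equation}\label{eq:linear}
\ip bv\preceq\Lambda(q+n\|v\|^2)(1+\|v\|^2)^t .
\end{equation}

\medskip\noindent\textbf{Step 4: eliminating $v$.}
Put $p=t+1$, $\theta=2\cdot3^t\Lambda(n+\ell)$ and $f=\|b\|^2/\theta^2$. We first show that $f\preceq2$. Since $q\preceq\ell$, \eqref{eq:linear} gives $\ip bv\preceq\Lambda(n+\ell)(1+\|v\|^2)^p$. For each $w\in\Omega_\ell$, the polynomials that are squared in this certificate have degree at most $p$ in $v$. So we can homogenize it with a new variable $z$. Using \eqref{eq:binary} once more,
\[
z^{2p-1}\ip bv\preceq\Lambda(n+\ell)(z^2+\|v\|^2)^p\preceq\tfrac\theta2\bigl(z^{2p}+\|v\|^{2p}\bigr).
\]
Substituting $v=b/\theta$ and $z=f$ gives $f^{2p}\preceq f^p$. The polynomial $x^{2p}-x^p-x+2$ is nonnegative on $\RR$, so $f\preceq2$.

Now substitute $v=b/\theta$ in \eqref{eq:linear}. Since $(1+f)^t\preceq3^t$,
\[
\theta f\preceq3^t\Lambda(q+nf)\preceq3^t\Lambda q+\tfrac12\theta f .
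\]
Therefore
\[
u^TWu\preceq\|b\|^2=\theta^2f\preceq4\cdot9^t\Lambda^2(n+\ell)q\preceq K\Delta_*^2(n+\ell)q .
\]
All degrees in the argument are bounded in terms of $s\le2B+1$. \qed

\section{Proof of Proposition \ref{prop:tool}}\label{app:tool}

Let $T_\rho f(G)=\EE f(\rho G+\sqrt{1-\rho^2}\,\tilde G)$ and $P_t=T_{e^{-t}}$. Write $f^{\le d}$ for the projection onto polynomials of degree at most $d$. We use hypercontractivity in two forms. First, $\|T_\rho f\|_{p'}\le\|f\|_p$ when $1<p\le p'$ and $\rho^2\le(p-1)/(p'-1)$. Second, $\|f\|_p\le(p-1)^{d/2}\|f\|_2$ for $p\ge2$ and $\deg f\le d$. Both hold for functions with values in a Euclidean space.

The next lemma is the Gaussian version of the principle of \cite[Theorem 3.4]{BI}. The use of entropy to obtain low-degree squares goes back to \cite{LRS}.

\begin{lemma}\label{lem:approx}
Let $Y$ be a measurable function whose values are positive semidefinite $R\times R$ matrices of trace at most $1$. Let $L\ge\max\{2,\log R\}$ be an integer, and let $\rho\le1/(25L)$. There is a matrix polynomial $\Sigma$ of degree at most $640L^3$, positive semidefinite at every point, with $\|T_\rho Y-\Sigma\|_2\le e^{-L}$.
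\end{lemma}

\begin{proof}
Put $\sigma=1/(40L^2)$, $\mu(Y)=\EE\tr Y$ and $\Ent(Y)=\EE\tr(Y\log Y)$. By Jensen's inequality, $-\mu\log(R/\mu)\le\Ent(Y)\le0$, where $\mu=\mu(Y)$. For positive semidefinite $A,A'$ with $\ker A'\subseteq\ker A$,
\[
\|A^{1/2}-A'^{1/2}\|_F^2\le\tr(A\log A-A\log A'-A+A').
\]
This follows from the scalar case by expanding in the two eigenbases.

Let $S=Y^{1/2}$ and $Y'=P_\sigma Y-(P_\sigma S)^2$. Let $(G,G_1)$ be an $e^{-\sigma}$-correlated Gaussian pair. Then $Y'(G)$ is the conditional variance of $S(G_1)$ given $G$, so $0\preceq Y'\preceq P_\sigma Y$. The conditional mean minimizes the mean square error, so
\begin{equation}\label{eq:ent}
\mu(Y')\le\EE\bigl\|Y(G_1)^{1/2}-(P_\sigma Y(G))^{1/2}\bigr\|_F^2\le\Ent(Y)-\Ent(P_\sigma Y).
\end{equation}

Suppose $\mu\ge e^{-3L}$. The total decrease of $\Ent(P_{i\sigma}Y)$ over $0\le i\le8L$ is at most $4L\mu$, so some step decreases it by at most $\mu/2$. Applying \eqref{eq:ent} at that step gives
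\[
P_{8L\sigma}Y=P_{t_1}[(P_\sigma S_1)^2]+Y_1 .
\]
Here $t_1\ge0$, $S_1$ is symmetric with $\|S_1\|_F\le1$ pointwise, $Y_1\succeq0$, $\tr Y_1\le1$ and $\mu(Y_1)\le\mu/2$. Repeat with $Y_1$ until the mass is at most $e^{-3L}$. This takes at most $5L$ rounds, and $5L\cdot8L\sigma=1$. Hence
\[
P_1Y=\sum_{i\le5L}P_{t_i}[F_i^2]+Y_\infty,\qquad F_i=P_\sigma S_i,\qquad\|Y_\infty\|_2\le e^{-3L/2},
\]
for suitable $t_i\ge0$.

Let $J=320L^3$ and $p=2+\sigma$. Hypercontractivity for $P_{\sigma/2}$ gives $\|F_i-F_i^{\le J}\|_p\le e^{-\sigma J/2}=e^{-4L}$. As $\|F_i\|_F\le1$ pointwise, $\|F_i^2-(F_i^{\le J})^2\|_{p/2}\le3e^{-4L}$. Since $(e\rho)^2\le\sigma/2$, the operator $T_{e\rho}$ is a contraction from $L^{p/2}$ to $L^2$. Put
\[
\Sigma=T_{e\rho}\sum_iP_{t_i}\bigl[(F_i^{\le J})^2\bigr].
\]
It is positive semidefinite everywhere and has degree at most $2J$. Finally $T_\rho=T_{e\rho}P_1$, so $\|T_\rho Y-\Sigma\|_2\le e^{-3L/2}+15Le^{-4L}\le e^{-L}$.
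\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tool}]
We first rescale the factors, as in \cite{BDP}. Restrict all matrices to the range of $\sum_wZ_w$, and let $\bar Z$ maximize the determinant over the convex hull of the $Z_w$. First-order optimality gives $\tr(\bar Z^{-1}Z_w)\le R$. After a congruence we may assume that $\bar Z=I$. Then $\|Z_w\|_F\le R$, and $\tr Y(G)\le\|F(G)\|+1$ on $\cG$.

Delete from $\cG$ the points where $\|F\|+1>e^{L/2}$. They have measure at most $\rho^2$. Set $Y=0$ off $\cG$, and let $p=\gamma(\cG)$.

We now test the factorization against the low-degree part of the planted law, as in pseudo-calibration \cite{BHK}. By (i), for any vectors $a_w$ and any vector-valued polynomial $Q$ of degree at most $3\tau$,
\begin{equation}\label{eq:vec}
|\EE\ip{a_w}{Q(G')}|\le2\max_w\|a_w\|\cdot\|Q\|_2 .
\end{equation}
Lemma \ref{lem:approx}, applied to $e^{-L/2}Y$, gives an everywhere positive semidefinite $\Sigma$ of degree at most $\tau$ with $\|T_\rho Y-\Sigma\|_2\le e^{-L/2}$. Since $\tr(Z_w\Sigma(G'))\ge0$, (iii) and \eqref{eq:vec} yield
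\[
\EE\ip{e_w}{T_\rho(1_\cG\tilde F)^{\le\tau}(G')}=\EE\tr\bigl(Z_w\,T_\rho Y^{\le\tau}(G')\bigr)\ge-2Re^{-L/2}\ge-\rho^2 .
\]
Replacing $\tilde F$ by $F$ changes the left side by at most $2\varepsilon\sqrt p$.

Let $\varphi=(1_\cG)^{\le\tau+d_0}$. Then $(1_\cG F)^{\le\tau}=(\varphi F)^{\le\tau}$. The polynomial $\varphi F$ has degree at most $3\tau$, and
\[
\bigl\|T_\rho\bigl(\varphi F-(\varphi F)^{\le\tau}\bigr)\bigr\|_2\le\rho^\tau\|\varphi\|_4\|F\|_4\le\rho^\tau3^{\tau/2+d_0}e^{L/8}\le\rho^2/2 .
\]
So by \eqref{eq:vec} we may drop the truncation at a cost of $\rho^2$. This gives
\begin{equation}\label{eq:pos}
\EE\bigl[\varphi(G'')\ip{e_w}{F(G'')}\bigr]\ge-2\rho^2-2\varepsilon\sqrt p .
\end{equation}

On the other hand, (i) gives $\EE\varphi(G'')\ge p-2\|T_\rho(\varphi-p)\|_2\ge p-2\rho\sqrt p$. It also gives
\[
\EE\varphi(G'')^2\le2\|T_\rho(\varphi^2)\|_2\le2\|\varphi\|_{2+2\rho^2}^2\le2(1+2\rho^2)^{\tau+d_0}p\le4p .
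\]
By (ii) and Cauchy--Schwarz, the left side of \eqref{eq:pos} is at most $-p+2\rho\sqrt p+2\varepsilon\sqrt p$. Hence $p\le(2\rho+4\varepsilon)\sqrt p+2\rho^2$, which implies $\sqrt p\le4(\rho+\varepsilon)$. Adding back the deleted set completes the proof.
\end{proof}

\end{document}
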